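# Continuous-time Distributed Convex Optimization Under Arbitrary Clocks and Delays: Optimal Acceleration of Linear Algorithms over Undirected and Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much a linear distributed optimization algorithm can be accelerated if it must tolerate arbitrary local clocks, unbounded delays and arbitrary initial data. We consider $N$ agents with smooth, strongly convex costs of condition number $\kappa$ on a known graph of diameter $D$. We construct exact algorithms whose errors decay exponentially, with a time constant of $O(\min\{D\kappa,\sqrt{ND\kappa}\})$ epochs on connected undirected graphs and $O(\min\{D\kappa,D\sqrt{N\kappa}\})$ epochs on strongly connected directed graphs. No delay bound, counter or diagonal dominance is needed, although the message size grows with $N$. For $N\ge 2D\ge4$, both orders are optimal in the worst case over graphs, among linear time-invariant algorithms with dimension-independent error bounds. The lower bound allows any finite memory and message size, and holds even if speed is measured only when the agents run in lock-step. Two examples illustrate the results.

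**Keywords:** Distributed convex optimization, acceleration, total asynchrony, initialization-free algorithm, lower bound, directed graph.

## 1 Introduction

In distributed optimization, a network of agents minimizes a sum of private costs by exchanging information between neighbors. Continuous-time algorithms for this task include proportional-integral (PI) dynamics [2, 3] and heavy-ball dynamics [4]. Yang and Ni [1] combine the two, aiming at an algorithm that is exact, accelerated and usable on unbalanced directed graphs. They also remove the zero-sum initial condition of [4], because it is a form of global coordination. Self-healing algorithms [5] have the same motivation.

One form of coordination remains in these designs: all agents integrate against the same time variable. The directed algorithm of [1] lets each agent scale its coupling terms by a private time-varying factor. This suggests asking what happens when the whole dynamics of each agent runs at its own unknown speed, and when its information is also out of date. Section 5 shows that the undirected algorithm of [1] can diverge when two agents merely take turns. We therefore ask how much acceleration survives when both the common initialization and the common time are removed.

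The standard model for this question is total asynchrony [6, 7]. In this model, heavy-ball methods have been analyzed for a shared cost with a diagonally dominant Hessian [8]. Decentralized gradient descent converges, but only to an approximate solution [9]. For exact minimization of a general sum, the closest result is due to Mishchenko et al. [10]. Their master-worker method reduces the error by a constant factor in $O(\kappa)$ epochs, where an epoch is a period in which every agent works with recent information. We know of no published linear algorithm with a better dependence on $\kappa$ in this setting.

With synchronous communication, Nesterov's method run along a spanning tree needs only $O(D\sqrt\kappa)$ rounds [11]. Asynchronous gradient tracking [12] and delayed accelerated methods [13, 14] are tuned to a bound on the delay, and the accelerated method of [15] uses Poisson activations and a common time. A synchronizer [16] can emulate any synchronous method, but it makes agents number their messages and wait for one another. We study linear time-invariant dynamics, which have no such mechanism.

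Our approach rests on a connection between arbitrary delays and random sampling. Under arbitrary delays, contributions that reach an agent along different walks cannot be relied on to cancel, so their norms must be summable. The same kind of sum is the expected error of a randomized method that visits one agent at a time. Accordingly, the quantity $\sqrt{N\kappa}$, known from randomized finite-sum optimization [17, 18], turns out to govern a deterministic and parallel problem. The main contributions are as follows.

1) We construct an exact, initialization-free algorithm that converges under total asynchrony with a time constant proportional to $\sqrt\kappa$ on every fixed strongly connected graph (Theorems 1 and 4). Its design uses the graph and the convexity and smoothness constants, but nothing about clocks or delays.

2) We prove a lower bound for all linear time-invariant algorithms that are stable under total asynchrony with dimension-independent constants (Theorem 2). Such algorithms are slowed down even when they happen to run in lock-step.

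3) We show that the bounds match up to absolute constants, in the worst case over graphs with $N$ agents and diameter at most $D$, where $N\ge2D\ge4$ (Theorems 3 and 4). Relative to $D\sqrt\kappa$, the cost of total asynchrony for this class is a factor of order $\sqrt{\min\{\kappa,N/D\}}$ on undirected graphs and $\sqrt{\min\{\kappa,N\}}$ on directed graphs.

Section 2 sets up the model. Sections 3 and 4 treat undirected and directed graphs, respectively. Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries and problem formulations

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. The graph $\mathcal G$ has $N\ge2$ agents and no self-loops. The set of agents that $i$ can hear is $\mathcal N_i$. The diameter $D$ is the largest length of a shortest directed path.

A *schedule* consists of locally integrable clock rates $\gamma_i(t)\ge0$ and measurable reading times $\tau_{ij}(t)\in[-1,t]$, for $t\ge0$ and $j\in\mathcal N_i$, such that

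$$\int_0^\infty\gamma_i(t)\,\mathrm dt=\infty,\qquad \lim_{t\to\infty}\tau_{ij}(t)=\infty .$$

Every schedule admits *epochs*. These are times $t_{-1}=-1$, $t_0=0<t_1<\cdots$, tending to infinity, such that for all $k\ge0$ and all $i,j$,

$$\int_{t_k}^{t_{k+1}}\gamma_i(t)\,\mathrm dt\ge1,\qquad \tau_{ij}(t)\ge t_{k-1}\quad\text{for }t\ge t_k. \tag{1}$$

A schedule is *in-order* if every $\tau_{ij}$ is nondecreasing. It is *lock-step* if all rates equal one constant $\gamma\ge1$ and $\tau_{ij}(t)=\lfloor t\rfloor$; we then take $t_k=k$. Any finite initial piece can be completed to a schedule by continuing with $\gamma_i=1$ and $\tau_{ij}(t)=t$.

### 2.2 Problem formulation

The agents are to solve

$$\min_{x\in\mathbf R^n}\ \sum_{i=1}^Nf_i(x), \tag{2}$$

where $f_i$ is known only to agent $i$. We use the assumptions of [1], with common constants.

**Assumption 1 (Connectivity).** $\mathcal G$ is strongly connected.

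**Assumption 2 (Strong convexity).** Each $f_i$ is of class $C^2$ and $\mu$-strongly convex, with $\mu>0$.

**Assumption 3 (Smoothness).** Each $\nabla f_i$ is $\ell$-Lipschitz, and $\kappa=\ell/\mu\ge2$.

Let $x^*$ be the minimizer of (2). An algorithm is a system

$$\dot\xi_i(t)=\gamma_i(t)\,F_i\Big(\xi_i(t),\big(\xi_j(\tau_{ij}(t))\big)_{j\in\mathcal N_i}\Big), \tag{3}$$

specified for every dimension $n$. The state $\xi_i$ consists of a fixed finite number of blocks in $\mathbf R^n$, one of which is the estimate $x_i$. The Lipschitz map $F_i$ may depend on $i,\mathcal G,\mu,\ell$ and $f_i$, but not on the other costs or on the schedule.

The initial datum is an arbitrary continuous history on $[-1,0]$, which represents the states and the messages in transit. For each choice of costs, we require an equilibrium $\xi^*$ at which every $x_i$ equals $x^*$. Put

$$e(t)=\max_i\|\xi_i(t)-\xi_i^*\|,\qquad e_0=\max_{-1\le t\le0}e(t).$$

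**Definition 1 (Stability and time constant).** The algorithm is *stable* on a class of schedules if

$$e(t)\le Me_0\quad\text{for }t\ge0. \tag{4}$$

It has *time constant* $T$ on that class if

$$e(t)\le M\mathrm e^{-k/T}e_0\quad\text{for }t\ge t_k,\ k\ge0. \tag{5}$$

The constants $M,T$ may depend on $\mathcal G,\mu,\ell$, but not on the dimension, the costs, the history or the schedule.

**Definition 2 (Linear algorithm).** The algorithm is *linear* if, for quadratic costs $f_i(x)=\frac12x^{\rm T}H_ix-b_i^{\rm T}x$,

$$F_i=A_i\xi_i+\sum_{j\in\mathcal N_i}B_{ij}\xi_j+E_ib_i, \tag{6}$$

where each $n\times n$ block of $A_i,B_{ij},E_i$ is a function of $H_i$. That is, it is obtained by applying to the eigenvalues of $H_i$ a real function that does not depend on $n$ or on the costs.

This class allows any finite number of local gradient or proximal evaluations, combined with constant coefficients. It contains the algorithms of [2, 3] and the undirected algorithm of [1].

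## 3 Distributed convex optimization over undirected graphs

We first design the algorithm and prove its convergence, and then prove the lower bound. Undirectedness is used only in Theorem 1, part 3), and in Theorem 3.

### 3.1 Algorithm design

Choose a root agent $o$, and partition the agents into groups $\mathcal S_1,\dots,\mathcal S_q$. Let $N_a=|\mathcal S_a|$ and $p_a=N_a/N$, and let $a(i)$ be the group of agent $i$. Suppose that $1/\kappa\le p\le\min_ap_a$, and set

$$\alpha=\sqrt{\frac p{\mu\ell}},\qquad \operatorname{prox}_i(z)=\arg\min_w\Big\{\alpha f_i(w)+\tfrac12\|w-z\|^2\Big\}. \tag{7}$$

For each group, choose a *route* $o=v_{a,0},v_{a,1},\dots,v_{a,\Lambda_a}=o$ with $1\le\Lambda_a\le\Lambda$. Each agent on it either equals or hears its predecessor. Every member of $\mathcal S_a$ must occur at a position $r\ge1$, and we mark one such position for each member.

A *register* is a variable $s=(x,u_1,\dots,u_N)\in(\mathbf R^n)^{N+1}$. The root holds a register $s_0$, and agent $v_{a,r}$ holds a register $s_{a,r}$ for $1\le r\le\Lambda_a$. We write $s_{a,0}=s_0$.

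At an unmarked position, let $\Phi_{a,r}$ be the identity. At the position marked for $i$, let $\Phi_{a,r}$ change only the block $u_i$, to

$$u_i^+=u_i+\operatorname{prox}_i(x-u_i). \tag{8}$$

The root combines registers $s^1,\dots,s^q$ by the linear map $\Phi_0(s^1,\dots,s^q)=(\bar x,\bar u_1,\dots,\bar u_N)$, where

$$\bar x=\frac1N\sum_{i=1}^Nu_i^{a(i)},\qquad \bar u_i=\sum_{b=1}^qp_bu_i^b-p_{a(i)}\bar x. \tag{9}$$

The algorithm is

$$\begin{cases}\dot s_{a,r}=\gamma_{v_{a,r}}(t)\big[\Phi_{a,r}(\hat s_{a,r-1})-s_{a,r}\big]\\[2pt] \dot s_0=\gamma_o(t)\big[\Phi_0(\hat s_{1,\Lambda_1},\dots,\hat s_{q,\Lambda_q})-s_0\big].\end{cases} \tag{10}$$

A hat denotes the value that the agent reads, which is delayed if the register belongs to a neighbor. The estimate $x_i$ is the $x$-block of the register at the position marked for $i$.

**Remark 1.** For singleton groups and quadratic costs, the linear part of the map contributed by a route is, up to scaling, the transpose of the corresponding update of Defazio's Point-SAGA [17]. Point-SAGA contracts in mean square when different maps act on one common input. The transposed maps contract when they act on different inputs and their outputs are averaged. This is the property needed here, because different routes carry information of different ages.

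**Remark 2.** Each register has $(N+1)n$ entries, and an agent holds one register for each of its positions on the routes. We make no attempt to minimize this size.

### 3.2 Convergence analysis

**Lemma 1.** System (10) has the following equilibrium. Every $x$-block equals $x^*$. In $s_0$, we have $u_i=u_i^*:=-\alpha\nabla f_i(x^*)$. In $s_{a,r}$, we have $u_i=u_i^*+x^*$ if $i\in\mathcal S_a$ is marked at a position at most $r$, and $u_i=u_i^*$ otherwise.

**Proof.** Since $\operatorname{prox}_i(x^*+\alpha\nabla f_i(x^*))=x^*$, the map (8) adds $x^*$ to $u_i^*$. Since $\sum_iu_i^*=0$, (9) gives $\bar x=x^*$ and $\bar u_i=u_i^*+p_{a(i)}x^*-p_{a(i)}x^*=u_i^*$. □

A tilde will denote the deviation from this equilibrium. Put

$$\sigma=\alpha\mu=\sqrt{p/\kappa},\quad \beta=\alpha\ell=\sqrt{p\kappa},\quad c=\frac\beta{1+\beta},\quad \theta=1-\frac\sigma4 .$$

Then $\sigma\le1\le\beta$ and $\sigma\beta=p\le1$. For $\mathcal I\subseteq\mathcal S_a$, define

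$$Q_{\mathcal I}(s)=\Big(1-\frac{|\mathcal I|}{N_a}\Big)\|x\|^2+\frac1{\theta N_a}\sum_{i\in \mathcal I}\|u_i\|^2+c\sum_{i\notin \mathcal I}\frac{\|u_i\|^2}{N_{a(i)}}, \tag{11}$$

where the last sum runs over all agents outside $\mathcal I$. We give $s_{a,r}$ the norm

$$|s|_{a,r}=\max\big\{Q_{\mathcal I}(s)^{1/2},\|x\|\big\},$$

where $\mathcal I$ is the set of members of $\mathcal S_a$ marked at positions at most $r$. For $r=0$ this norm does not depend on $a$, and we denote it by $|s|_0$.

**Lemma 2.** Under Assumptions 2 and 3, for all arguments,

$$|\Phi_{a,r}(s)-s_{a,r}^*|_{a,r}\le|s-s_{a,r-1}^*|_{a,r-1}, \tag{12a}$$

$$|\Phi_0(s^1,\dots,s^q)-s_0^*|_0\le\sqrt\theta\,\max_a|s^a-s_{a,\Lambda_a}^*|_{a,\Lambda_a}. \tag{12b}$$

**Proof.** At an unmarked position, (12a) is trivial. Consider the position marked for $i$, and let $w=\operatorname{prox}_i(x-u_i)$. Integrating the Hessian gives $\nabla f_i(w)-\nabla f_i(x^*)=H(w-x^*)$, with $H$ symmetric and $\mu I\preceq H\preceq\ell I$. Hence

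$$\tilde u_i^+=J\tilde x+(I-J)\tilde u_i,\qquad J=(I+\alpha H)^{-1}.$$

Each eigenvalue $\lambda$ of $J$ lies in $[1/(1+\beta),1/(1+\sigma)]$. Thus $1-\lambda\le c$, and by concavity

$$\lambda(1-\lambda)\ge\min\Big\{\frac\sigma{(1+\sigma)^2},\frac\beta{(1+\beta)^2}\Big\}\ge\min\Big\{\frac\sigma4,\frac1{4\beta}\Big\}=\frac\sigma4 .$$

It follows that $\lambda^2+(1-\lambda)^2/c\le1-\lambda(1-\lambda)\le\theta$. The matrix $[J,\ (I-J)/\sqrt c\,]$ therefore has norm at most $\sqrt\theta$, so

$$\|\tilde u_i^+\|^2\le\theta\big(\|\tilde x\|^2+c\|\tilde u_i\|^2\big). \tag{13}$$

At this position, the value of (11) changes by

$$\frac1{N_a}\Big(\frac{\|\tilde u_i^+\|^2}\theta-\|\tilde x\|^2-c\|\tilde u_i\|^2\Big)\le0,$$

and $\tilde x$ does not change. This proves (12a).

Since $\Phi_0$ is linear, we apply it directly to the deviations and omit the tildes. For $a=a(i)$, we have $\bar u_i=\sum_{b\ne a}p_bu_i^b+p_a(u_i^a-\bar x)$. The Cauchy–Schwarz inequality gives

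$$\|\bar u_i\|^2\le\Big(\frac{1-p_a}\theta+p_ac\Big)\Big(\theta\sum_{b\ne a}p_b\|u_i^b\|^2+\frac{p_a}c\|u_i^a-\bar x\|^2\Big).$$

The first factor is at most $\theta^{-1}(1-p_a/(1+\beta))$. This is at most $1$, because $p_a/(1+\beta)\ge p/(2\beta)=\sigma/2$. Multiplying by $c/N_a$ and summing over $i$, we obtain

$$\begin{aligned}|\Phi_0|_0^2&\le\|\bar x\|^2+\frac1N\sum_i\|u_i^{a(i)}-\bar x\|^2+\theta c\sum_bp_b\sum_{i\notin\mathcal S_b}\frac{\|u_i^b\|^2}{N_{a(i)}}\\ &=\frac1N\sum_i\|u_i^{a(i)}\|^2+\theta c\sum_bp_b\sum_{i\notin\mathcal S_b}\frac{\|u_i^b\|^2}{N_{a(i)}}=\theta\sum_bp_bQ_{\mathcal S_b}(s^b).\end{aligned}$$

This proves (12b). □

**Lemma 3.** Suppose that a system of the form (10) satisfies (12) for some $\theta\in(0,1)$, in norms equivalent to the Euclidean norm uniformly in $n$ and the costs. Then it has time constant $7(\Lambda+1)/(1-\theta)$ on all schedules.

**Proof.** Let $\eta=\theta^{1/(2\Lambda+2)}<1$. Multiply the norm of $s_{a,r}$ by $\eta^r$, and leave that of $s_0$ unchanged. In these weighted norms, every map in (10) has an output error at most $\eta$ times its largest input error. For the root this holds because $\sqrt\theta\,\eta^{-\Lambda}=\eta$.

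Suppose that a register has weighted error at most $R$ at time $t'$, and that its inputs have weighted errors at most $R'$ during $[t',t]$. By variation of constants, its weighted error at time $t$ is at most

$$\mathrm e^{-G}R+(1-\mathrm e^{-G})\eta R', \tag{14}$$

where $G$ is the integral of its owner's clock rate over $[t',t]$.

Let $S(t)$ be the largest weighted error on $[-1,t]$. By (14), $S(t)\le\max\{S(0),\eta S(t)\}$, and so $S(t)\le S(0)$.

Next, suppose that $R$ bounds all weighted errors from time $t_{k-1}$ on. By (1) and (14) with $t'=t_k$, they are bounded from time $t_{k+1}$ on by

$$\big[1-(1-\mathrm e^{-1})(1-\eta)\big]R .$$

By time $t_k$ this reduction has occurred at least $k/2$ times. The claim follows from $1-\eta\ge(1-\theta)/(2\Lambda+2)$ and $4/(1-\mathrm e^{-1})<7$. □

**Theorem 1.** Let Assumptions 1–3 hold. The following time constants are attained on all schedules.

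1) Algorithm (10) is linear and has time constant $28(\Lambda+1)\sqrt{\kappa/p}$.

2) There is a linear algorithm with time constant $28D\kappa$.

3) If $\mathcal G$ is undirected, there is a linear algorithm with time constant
$$T\le224\min\{D\kappa,\sqrt{ND\kappa}\}.$$

**Proof.** 1) For quadratic costs, $\operatorname{prox}_i(z)=(I+\alpha H_i)^{-1}(z+\alpha b_i)$, so the algorithm is linear. The rate follows from Lemmas 1–3.

2) We run the iteration of [10] along routes. Use singleton groups and registers in $\mathbf R^n$. The route of $i$ follows shortest paths from $o$ to $i$ and back, with two consecutive positions at $i$, so that $\Lambda+1\le2D+2\le4D$. The first of these positions stores the estimate $x_i$, and the second applies $x\mapsto x-\nabla f_i(x)/\ell$. All other positions copy their input, and the root takes the average.

At equilibrium the root holds $x^*$. Let $\theta=1-1/\kappa$, which is a Lipschitz constant of the gradient step. Use the norm $\|x\|$ before that step and $\|x\|/\sqrt\theta$ after it. Then (12) holds, and Lemma 3 applies.

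3) If $\kappa<4N/D$, then $D\kappa\le2\sqrt{ND\kappa}$ and part 2) suffices. Otherwise, take a spanning tree of depth at most $D$ rooted at $o$, and list the agents in depth-first preorder. Cut the list into $q=\lceil N/D\rceil$ consecutive groups whose sizes differ by at most one. Then $N_a\le D$ and $p_a\ge1/(2q)\ge D/(4N)$.

In preorder, the parent of each agent lies on the path from the root to the preceding agent. Hence the root paths of one group form a tree with at most $D+(D-1)$ edges. Traversing each edge twice gives a route with $\Lambda_a+1\le4D$; for the group $\{o\}$, use the route $o,o$. Part 1) with $p=D/(4N)\ge1/\kappa$ now gives $T\le224\sqrt{ND\kappa}$. In this case $\sqrt{ND\kappa}$ is the smaller of the two terms. □

**Remark 3.** Gradient evaluations suffice. Replace the proximal point in (8) by the result of $\lceil(1+\beta)\ln(50/\sigma)\rceil$ gradient steps of size $1/(1+\beta)$ on the problem in (7), started at $x$. The resulting error is at most

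$$\frac\sigma{50}\|x-\operatorname{prox}_i(x-u_i)\|\le\frac\sigma{50}\big(2\|\tilde x\|+\|\tilde u_i\|\big)\le\frac{\sqrt6\,\sigma}{50}\big(\|\tilde x\|^2+c\|\tilde u_i\|^2\big)^{1/2}.$$

The equilibrium is unchanged, and (13) holds with $\theta=1-\sigma/8$. The rest of the proof is the same, so the time constant at most doubles.

### 3.3 Optimality analysis

The next lemma extracts what stability requires of a linear algorithm. Its part 3) is a block version of the necessity argument of Chazan and Miranker [6]. A *walk* of length $m$ from $i_0$ is a sequence $w=(i_0,\dots,i_m)$ with $i_{r+1}\in\mathcal N_{i_r}$.

**Lemma 4.** Suppose that a linear algorithm satisfies (4) on in-order schedules and (5) on lock-step schedules. Fix Hessians $\mu I\preceq H_i\preceq\ell I$.

1) Every $A_i$ is Hurwitz.

2) Let $K_{ij}=-A_i^{-1}B_{ij}$ for $j\in\mathcal N_i$, and $K_{ij}=0$ otherwise. In the norm $\max_i\|\xi_i\|$, the operator $K^m$ has norm at most $M\mathrm e^{-m/T}$.

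3) Write $K_w=K_{i_0i_1}\cdots K_{i_{m-1}i_m}$. For every $i_0$, every $m\ge0$ and every vector $v$,
$$\sum_w\|K_w^{\rm T}v\|\le M\|v\|, \tag{15}$$
where the sum runs over the walks of length $m$ from $i_0$.

**Proof.** Take all $b_i=0$. Zero is then a solution, so $\xi^*=0$ by (5).

1) Suppose that $zA_i=\lambda z$ for a complex row vector $z\ne0$ with $\operatorname{Re}\lambda\ge0$. If $zB_{ij}=0$ for all $j$, then $|z\xi_i(t)|$ is nondecreasing. This contradicts (5) when $z\xi_i(0)\ne0$.

Otherwise, $zB_{ij}v\ne0$ for some $j$ and some real unit vector $v$. Give agent $j$ the history $v\cos(S(t+1)\operatorname{Im}\lambda)$, and give the others the zero history. During $[0,1]$, run only agent $i$, at rate $S$ and with reading times $t-1$. Then

$$z\xi_i(1)=zB_{ij}v\int_0^S\mathrm e^{\lambda(S-r)}\cos(r\operatorname{Im}\lambda)\,\mathrm dr .$$

This is unbounded as $S\to\infty$, which contradicts (4).

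2) In lock-step at rate $\gamma$,
$$\xi_i(k+1)=\mathrm e^{\gamma A_i}\xi_i(k)+(I-\mathrm e^{\gamma A_i})\sum_jK_{ij}\xi_j(k).$$
Start from a constant history, apply (5) at time $m$, and let $\gamma\to\infty$.

3) Assign a vector $y_w$ of norm at most $1$ to each walk of length $m$ from $i_0$. For a shorter walk $w$ ending at $i$, define recursively

$$y_w=\sum_{j\in\mathcal N_i}K_{ij}y_{wj}.$$

Then $y_{(i_0)}=\sum_wK_wy_w$, with the sum over walks of length $m$. We construct a schedule that realizes this value approximately.

Order the walks by decreasing length, and lexicographically within each length. Let the history of each agent $j$ stay in the unit ball and pass, in this order, through the vectors $y_w$ of the length-$m$ walks ending at $j$.

Now treat the shorter walks in order. To treat a walk $w$ ending at $i$, run only agent $i$ for local time $S$. During this run, fix $\tau_{ij}$ at the instant when $j$ held its value for $wj$. By part 1) and induction, the state of $i$ at the end of the run tends to $y_w$ as $S\to\infty$.

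If $w$ precedes $w'$ and both end at $i$, then $wj$ precedes $w'j$. The schedule is therefore in-order, provided reading times are held constant while an agent is idle. Thus (4) gives $\|\sum_wK_wy_w\|\le M$. Choose $y_w$ in the direction of $K_w^{\rm T}v$ and take the inner product with $v$ to obtain (15). □

**Theorem 2.** Suppose that $\mathcal G$ contains $q$ disjoint sets of $\nu$ agents each, with $2\le q\le\kappa$ and $q\nu\ge N/4$. Suppose that every directed path between two different sets has length at least $\Delta\ge1$. Consider a linear algorithm that, for the costs in Assumptions 2 and 3, is stable on in-order schedules and has time constant $T$ on lock-step schedules. Then

$$T\ge10^{-6}\,\Delta\sqrt{q\kappa}.$$

**Proof.** We use a branching version of Nesterov's tridiagonal quadratic [19], which is split between two sets of agents in [11, 20]. The branching ensures that a short walk can reach only a small part of the solution.

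*Step 1: The costs.* Fix $k\ge1$. Consider the words $g=a_0a_1\cdots a_j$ over $\{1,\dots,q\}$ with $a_0=1$, $0\le j\le k$, and no two consecutive letters equal. Call $j$ the depth of $g$ and $a_j$ its color. The words form a rooted tree in which each word of depth less than $k$ has $q-1$ children.

Index the coordinates of $\mathbf R^n$ by these words, with coordinate vectors $\delta_g$. For $g$ of depth less than $k$, put

$$\varphi_g=\frac1{\sqrt2}\Big(\delta_g-\frac1{\sqrt{q-1}}\sum_{g'\text{ child of }g}\delta_{g'}\Big).$$

A word and its child have different colors. Hence the unit vectors $\varphi_g$ of one color $a$ have disjoint supports. Let $P_a$ be the orthogonal projection onto their span.

Give the agents of the $a$-th set the color $a$ and the Hessian $H_i=\mu I+(\ell-\mu)P_a$. The other agents have no color and have $H_i=\mu I$. Define the orthonormal vectors

$$\rho_j=(q-1)^{-j/2}\sum_{g\text{ of depth }j}\delta_g,\qquad 0\le j\le k.$$

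Take $b_1=\rho_k$, and $b_i=0$ for $i\ne1$.

*Step 2: The root coordinate of the minimizer.* Direct calculation shows that $\sum_aP_a$ preserves the span of $\rho_0,\dots,\rho_k$, and acts there as

$$\frac12\sum_{j<k}(\rho_j-\rho_{j+1})(\rho_j-\rho_{j+1})^{\rm T}.$$

On this span, $\sum_iH_i$ is thus a positive definite tridiagonal matrix $\mathsf H$ of order $k+1$. Its off-diagonal entries are $-\zeta$, where $\zeta=\nu(\ell-\mu)/2$. Its diagonal entries are at most $N\mu+2\zeta$.

Define $\psi>0$ by $2\zeta\cosh\psi=N\mu+2\zeta$. Then

$$\frac{\psi^2}2\le\cosh\psi-1=\frac N{\nu(\kappa-1)}\le\frac{8q}\kappa,\qquad\text{so}\quad\psi\le4\sqrt{q/\kappa}\le4. \tag{16}$$

Raising every diagonal entry to $2\zeta\cosh\psi$ can only increase the determinant, so

$$\det\mathsf H\le\zeta^{k+1}\frac{\sinh((k+2)\psi)}{\sinh\psi}\le\zeta^{k+1}(k+2)\mathrm e^{(k+1)\psi}.$$

Since $x^*=(\sum_iH_i)^{-1}\rho_k$, Cramer's rule gives

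$$\rho_0^{\rm T}x^*=\frac{\zeta^k}{\det\mathsf H}\ge\frac{\mathrm e^{-(k+1)\psi}}{\zeta(k+2)}. \tag{17}$$

*Step 3: Expansion in walks.* Let $G_1=-A_1^{-1}E_1$, and let $C$ select the block $x_1$ from $\xi_1$. By Lemma 4, part 2), the equilibrium equations are solved by a convergent Neumann series in $K$. Since $C\xi_1^*=x^*$,

$$\rho_0^{\rm T}x^*=\sum_{m\ge0}X_m,\qquad X_m=\sum_wv_w^{\rm T}\rho_k,\qquad v_w=G_1^{\rm T}K_w^{\rm T}C^{\rm T}\rho_0, \tag{18}$$

where $w$ ranges over the walks of length $m$ from agent $1$ to itself.

The eigenvalues of $H_1$ lie in $\{\mu,\ell\}$, so $\|G_1\|$ is bounded independently of $k$. Lemma 4 therefore gives a constant $M_1$, independent of $k$ and $m$, such that

$$|X_m|\le M_1\mathrm e^{-m/T},\qquad\sum_w\|v_w\|\le M_1. \tag{19}$$

*Step 4: A short walk reaches few coordinates.* Each block of $K_{ij}$ is a linear combination of $I$ and $P_a$ if agent $i$ has color $a$, and a multiple of $I$ if it has no color. The same holds for $G_1$, with the color of agent $1$.

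Call a word *reached* by a sequence of colors if its parent word is a subsequence of that sequence. The root is always reached. The projection $P_a$ mixes coordinates only within a family made of a word of color $a$ and its children. If some member of such a family is reached, then all its members are reached after $a$ is appended to the sequence. By induction along $w$, the vector $v_w$ is supported on words reached by the colors of the agents of $w$.

Consecutive letters of a word differ, so we may merge consecutive repetitions in this color sequence. Each change of color takes at least $\Delta$ steps of the walk, so the merged sequence has at most $1+\lfloor m/\Delta\rfloor$ terms. The parent of a word of depth $k$ has $k$ letters. Hence at most $(q-1)\binom{1+\lfloor m/\Delta\rfloor}k$ words of depth $k$ are reached, and

$$|v_w^{\rm T}\rho_k|\le\|v_w\|\left[(q-1)^{1-k}\binom{1+\lfloor m/\Delta\rfloor}k\right]^{1/2}. \tag{20}$$

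*Step 5: Comparison.* Let $\varepsilon=\mathrm e^{-11}/2$ and $m_k=\lfloor\varepsilon k(q-1)\Delta\rfloor$. For large $k$ and $m\le m_k$, we have $1+m/\Delta\le2\varepsilon k(q-1)$. Since $\binom rk\le(\mathrm er/k)^k$, the bracket in (20) is then at most $q\,\mathrm e^{-10k}$.

Use (20) and the second bound in (19) for $m\le m_k$, and the first bound in (19) for $m>m_k$. Together with (17) and (18), this gives

$$\frac{\mathrm e^{-(k+1)\psi}}{\zeta(k+2)}\le M_1\sqrt q\,(m_k+1)\mathrm e^{-5k}+\frac{M_1\mathrm e^{-m_k/T}}{1-\mathrm e^{-1/T}} .$$

Since $\psi\le4$, the first term on the right is negligible compared with the left side as $k\to\infty$. Comparing the remaining exponents yields $\varepsilon(q-1)\Delta/T\le\psi$. By (16) and $q-1\ge q/2$,

$$T\ge\frac\varepsilon8\,\Delta\sqrt{q\kappa}\ge10^{-6}\Delta\sqrt{q\kappa}.\qquad\square$$

**Theorem 3.** Let $N\ge2D\ge4$ and $\kappa\ge2$. There is a connected undirected graph with $N$ agents and diameter at most $D$ with the following property. Every linear algorithm that is stable on in-order schedules and has time constant $T$ on lock-step schedules satisfies

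$$T\ge10^{-7}\min\{D\kappa,\sqrt{ND\kappa}\}.$$

Thus the order in Theorem 1, part 3), is optimal for linear algorithms in the worst case over such graphs.

**Proof.** Put $h=\lfloor D/2\rfloor$, $q=\min\{\lfloor N/D\rfloor,\lfloor\kappa\rfloor\}\ge2$ and $\nu=\lfloor N/(2q)\rfloor\ge1$. Attach $q$ paths of $h-1$ edges to a center, and attach $\nu$ leaves to the far end of each path. This uses $1+q(h-1)+q\nu\le N$ agents. Attach the remaining agents to the center.

The diameter is $2h\le D$. The $q$ sets of leaves are at mutual distance $2h\ge D/2$, and $q\nu\ge N/4$. The result follows from Theorem 2 and $q\ge\frac12\min\{N/D,\kappa\}$. □

**Remark 4.** The lower bound uses delays as well as unequal clocks, and we do not claim it for unequal clocks alone. It also uses that (4) holds for every initial history with a constant independent of $n$. It does not apply to nonlinear protocols such as synchronizers [16].

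## 4 Distributed convex optimization over directed graphs

On an undirected graph, a route of length $O(D)$ can serve about $D$ agents, because it can retrace its steps. On a directed graph, each agent served may cost a full circuit. We therefore use (10) with singleton groups. The algorithm needs neither balanced weights nor a left eigenvector, and the next theorem shows that its larger time constant is unavoidable in the worst case.

**Theorem 4.**

1) Under Assumptions 1–3, there is a linear algorithm that has, on all schedules, a time constant
$$T\le84\min\{D\kappa,D\sqrt{N\kappa}\}.$$

2) Let $N\ge2D\ge4$ and $\kappa\ge2$. There is a strongly connected directed graph with $N$ agents and diameter $D$ with the following property. Every linear algorithm that is stable on in-order schedules and has time constant $T$ on lock-step schedules satisfies
$$T\ge10^{-7}\min\{D\kappa,D\sqrt{N\kappa}\}.$$

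**Proof.** 1) If $\kappa<N$, use Theorem 1, part 2). Otherwise, take singleton groups and $p=1/N$. Let the route of $i\ne o$ follow shortest paths from $o$ to $i$ and back, and let the route of $o$ be $o,o$. Then $\Lambda+1\le3D$, and Theorem 1, part 1), gives $T\le84D\sqrt{N\kappa}$.

2) Take a directed path with $D-1$ agents. Let each of the other $N-D+1$ agents hear only the last agent of the path, and be heard only by the first. Any two of these outer agents are at distance $D$, which is also the diameter.

Put $q=\min\{\lfloor N/2\rfloor,\lfloor\kappa\rfloor\}\ge2$ and $\nu=\lfloor N/(2q)\rfloor\ge1$. There are more than $N/2$ outer agents, so we can choose $q$ disjoint sets of $\nu$ of them, and $q\nu\ge N/4$. Apply Theorem 2 with $\Delta=D$, and use $q\ge\frac14\min\{N,\kappa\}$. □

## 5 Examples

We first show that freedom from initialization does not imply freedom from a common clock. Consider the undirected algorithm of [1] with two agents, $f_1=f_2=x^2/2$ and gain $0<k\le3$. While agent $j$ is idle, agent $i$ follows

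$$\dot x_i=v_i,\quad \dot v_i=-v_i-y_i+x_j-x_i,\quad \dot y_i=-y_i+kx_i+z_j-z_i,\quad \dot z_i=y_i-y_j .$$

The characteristic polynomial is $(\lambda^2+\lambda+1)^2+k\lambda$. By the Routh–Hurwitz criterion, it is Hurwitz for $0<k<1+\sqrt5$. Hence $y_i\to y_j$ and $x_i\to x_j-y_j$.

Start from $y_1=y_2=1$ and let the agents alternate. Make the $r$-th turn long enough to end within $2^{-r-2}$ of its limit. Then $y_i\ge3/4$ and $x_i\le x_j-1/2$ at the end of every turn. The estimates at these times tend to $-\infty$, although there is no delay and both agents run for an infinite total time.

We next compare orders of time constants on three families of graphs with $N\ge4$.

| Graph | Synchronous Nesterov method | Iteration of [10], all schedules | Best linear algorithm, all schedules |
|---|---|---|---|
| Path | $O(N\sqrt\kappa)$ | $O(N\kappa)$ | $\Theta(N\sqrt\kappa)$ |
| Star | $O(\sqrt\kappa)$ | $O(\kappa)$ | $\Theta(\min\{\kappa,\sqrt{N\kappa}\})$ |
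| Graph of Theorem 4, $D=\lfloor N/2\rfloor$ | $O(N\sqrt\kappa)$ | $O(N\kappa)$ | $\Theta(N\min\{\kappa,\sqrt{N\kappa}\})$ |

For the path, the lower bound is Theorem 2 with $q=2$ and $\lceil N/8\rceil$ agents at each end. The star is the case $D=2$ of the construction in Theorem 3.

On a path, total asynchrony costs only a constant factor. On a star, the order obtained in [10] is optimal for linear algorithms when $N\ge\kappa$. When $N<\kappa$, algorithm (10) improves it by a factor of order $\sqrt{\kappa/N}$.

## 6 Conclusion and future work

For smooth, strongly convex costs on a known graph, exact distributed optimization can be accelerated without a common clock, a delay bound or a prescribed initialization. For linear algorithms with dimension-independent guarantees and $N\ge2D\ge4$, the optimal worst-case time constant has order $\min\{D\kappa,\sqrt{ND\kappa}\}$ on undirected graphs and $\min\{D\kappa,D\sqrt{N\kappa}\}$ on directed graphs. We have not optimized the absolute constants.

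It remains open whether the same orders can be reached with messages of size $O(n)$, or without precomputed routes. Two further problems are to find the optimal order for each individual graph, and to find it when clocks are arbitrary but there are no delays.

## References

[1] H. R. Yang, W. Ni. Continuous-time distributed heavy-ball algorithm for distributed convex optimization over undirected and directed graphs. *Machine Intelligence Research*, vol. 19, no. 1, pp. 75–88, 2022.

[2] J. Wang, N. Elia. Control approach to distributed optimization. In *Proceedings of the 48th Annual Allerton Conference*, pp. 557–561, 2010.

[3] B. Gharesifard, J. Cortés. Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Transactions on Automatic Control*, vol. 59, no. 3, pp. 781–786, 2014.

[4] W. Y. Yu, P. Yi, Y. G. Hong. A gradient-based dissipative continuous-time algorithm for distributed optimization. In *Proceedings of the 35th Chinese Control Conference*, pp. 7908–7912, 2016.

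[5] I. L. Donato Ridgley, R. A. Freeman, K. M. Lynch. Self-healing first-order distributed optimization. arXiv:2104.01959, 2021.

[6] D. Chazan, W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, vol. 2, pp. 199–222, 1969.

[7] D. P. Bertsekas, J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[8] D. M. Hustig-Schultz, K. Hendrickson, M. Hale, R. G. Sanfelice. A totally asynchronous block-based heavy ball algorithm for convex optimization. In *Proceedings of American Control Conference*, 2023.

[9] X. Wu, C. Liu, S. Magnússon, M. Johansson. Delay-agnostic asynchronous distributed optimization. In *Proceedings of IEEE Conference on Decision and Control*, 2023.

[10] K. Mishchenko, F. Iutzeler, J. Malick, M. R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. In *Proceedings of International Conference on Machine Learning*, 2018.

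[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *Proceedings of International Conference on Machine Learning*, 2017.

[12] Y. Tian, Y. Sun, G. Scutari. Achieving linear convergence in distributed asynchronous multiagent optimization. *IEEE Transactions on Automatic Control*, vol. 65, no. 12, 2020.

[13] R. Hannah, F. Feng, W. Yin. A2BCD: Asynchronous acceleration with optimal complexity. In *Proceedings of International Conference on Learning Representations*, 2019.

[14] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

[15] A. Nabli, E. Oyallon. DADAO: Decoupled accelerated decentralized asynchronous optimization. In *Proceedings of International Conference on Machine Learning*, 2023.

[16] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, vol. 32, no. 4, pp. 804–823, 1985.

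[17] A. Defazio. A simple practical accelerated method for finite sums. In *Advances in Neural Information Processing Systems*, 2016.

[18] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems*, 2015.
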